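\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newtheorem{assm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{The Politics of Attention without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu and Li (2019) show that in the symmetric equilibria of a symmetric election game, rationally inattentive voters elect the candidate nearer the center whatever their marginal attention cost $\mu$. We remove both symmetry restrictions, for electorates with smooth, strictly ordered preferences and a smooth positive density. With concave utilities and mirror-image policy sets, the nearer candidate still wins at any $\mu$ as long as the asymmetry is below a threshold of order $1/(1+\mu^2)$, and the exponent is sharp. With arbitrary asymmetry and large $\mu$, the election is decided, up to an error of order $1/\mu$, by the median voter's preference net of an explicit handicap. For generic preferences and large $\mu$, this yields a description of all equilibria through a game between the candidates alone: the attainable policies and winners do not depend on $\mu$, and the mixing probabilities are determined up to $O(\mu^{-2})$. Attention-driven extremism extends to every equilibrium whose winner is in doubt.
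\end{abstract}

\section{Introduction}
In July 1964, Barry Goldwater accepted the Republican nomination with a speech in praise of ``extremism in the defense of liberty.'' Within weeks he was disowning extremist support and promising to preserve Social Security. The reassurances did him little good, and in November he carried six states. One reading of the episode is that a candidate who is expected to be the more extreme of the two gains little by moderating, because few voters are still listening.

This paper asks when platforms decide an election among inattentive voters, and when expectations do. Hu and Li (2019), henceforth HL, answer the question for the case in which the two candidates are expected to be exactly alike. Their main theorem has two parts. First, the candidate nearer the center wins, as in Downs (1957), so that equilibrium policies are independent of the marginal attention cost $\mu$. Second, as $\mu$ grows, holding a voter's attention requires larger policy differences between the types of a candidate, which they call attention-driven extremism. Both parts assume that utilities, the voter distribution, the candidates' types and the equilibrium itself are symmetric.

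We keep their game, add regularity conditions on the electorate (Assumption \ref{a1}), and drop symmetry. There are three results.

Theorem \ref{t1} identifies the winner. Under HL's concavity assumption and with mirror-image policy sets, their rule for unequal platforms holds at every $\mu$ provided that a measure of asymmetry is below a threshold of order $1/(1+\mu^2)$. The first part of their theorem is the case of zero asymmetry. For large $\mu$ we need neither concavity nor any bound on the asymmetry. Let $\Delta$ and $s^2$ be the mean and the second moment of the median voter's gain from electing one candidate rather than the other. The electorate then acts like an informed median voter who gives that candidate a head start of $6\mu^2\Delta/s^2$, plus an explicit bounded term and an error of order $1/\mu$. It follows that the exponent in the threshold cannot be improved.

Theorem \ref{t2} describes all equilibria, pure or mixed, when $\mu$ is large and the median voter's utilities lie outside finitely many hyperplanes. The candidates' payoffs and type distributions are arbitrary. Up to an error of order $\mu^{-2}$ in the mixing probabilities, either the ex ante favorite wins for sure, or the candidates play a Downsian game with a handicap and leave the median voter indifferent ex ante. Conversely, every such outcome is approximated by an equilibrium with the same policies and winners.

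Theorem \ref{t3} extends attention-driven extremism. At any $\mu$, and in any equilibrium whose winner is in doubt, a voter at distance $|t|$ from the median pays attention only if the policies of some candidate differ by an amount of order at least $\sqrt{\mu|t|}$.

\subsection{Related Literature}
\paragraph{Electoral competition with inattentive voters} The model is HL's. So is the device of pairing mirror-image voters and applying concavity, which we make quantitative in Lemma \ref{lmargin}. Mat\v{e}jka and Tabellini (2021) let voters choose the precision of normal signals in a probabilistic voting model. Hu, Li and Segal (2023) and Li and Hu (2023) study attention to valence or performance in symmetric electorates. Devdariani and Hirsch (2022) find that a representative voter attends most to close races. None of these papers treats HL's game without symmetry, and we know of no earlier result that does.

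\paragraph{Information aggregation} Martinelli (2006) and Heese (2020) study costly information when voters condition on being pivotal. Vaeth (2026) shows that sincere voters with common interests and exogenous noisy signals over-select the alternative favored by the prior. Our handicap points in the same direction. Its size comes from the choice of attention by heterogeneous voters, and our prior is generated by the candidates' strategies.

\paragraph{Rational inattention} We use the cost function of Sims (2003) and the solution of the individual problem due to Mat\v{e}jka and McKay (2015) and Caplin, Dean and Leahy (2019). Ravid (2020) and Fabbri (2025) study a seller facing one buyer who pays to observe the seller's choices. The producer in the latter paper randomizes over quality, much as the candidate in our example randomizes over policy.

\bigskip
Section \ref{smodel} presents the model and Section \ref{seq} the results. Section \ref{snews} adds noisy news, and Section \ref{send} lists what remains open. Proofs are in the Appendix.

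\section{Baseline Model}\label{smodel}
\subsection{Setup}
\paragraph{Primitives} A continuum of voters have types $t\in\Theta=[-1,1]$, with distribution function $F$ and $F(0)=1/2$. Candidates $\alpha$ and $\beta$ choose from finite policy sets $A_\alpha\subset[-1,0)$ and $A_\beta\subset(0,1]$. Voter $t$ values policy $a$ at $u(a,t)$. For a profile $\ba=(a_\alpha,a_\beta)$ in $A=A_\alpha\times A_\beta$, write
\[v(\ba,t)=u(a_\beta,t)-u(a_\alpha,t),\qquad V(\ba)=v(\ba,0).\]
Each candidate $c$ privately observes a type $t_c$. The two types are independent and take finitely many values. Candidate $c$ earns $u_+(a_c,t_c)$ if he wins and $u_-(a_{-c},t_c)$ if he loses. These functions are unrestricted.

\begin{assm}\label{a1}
There are $K\ge1$ and $\kappa\ge1/K$ such that on $\Theta$:
\begin{enumerate}[(i)]
\item each $v(\ba,\cdot)$ is $C^3$, with $\partial_tv\ge\kappa$ and $|\partial_t^jv|\le K$ for $j=0,\dots,3$;
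\item $F$ has a $C^2$ density $f$, with $1/K\le f\le K$ and $|f'|,|f''|\le K$.
\end{enumerate}
\end{assm}
This assumption is maintained throughout. It asks for more regularity than HL do, but for no symmetry or concavity. Quadratic loss satisfies (i). For convenience, we extend $v(\ba,\cdot)$ continuously to $\mathbb R$ with slope $\kappa$ outside $\Theta$.

\paragraph{Election game} The candidates choose policies simultaneously, type $t_c$ choosing $a$ with probability $\sigma_c(a\mid t_c)$. Voters then acquire information and vote. The majority wins, and a fair coin settles ties. We write $\sigma$ both for the strategy profile and for the distribution it induces on $A$, and $\E$ for the expectation over $\ba\sim\sigma$. Profiles in $\supp\sigma$ are \emph{on path}.

\paragraph{Voter's problem} Voter $t$ chooses the probability $m_t(\ba)$ of voting for $\beta$ at each profile. She maximizes $\E[m_t(\ba)v(\ba,t)]-\mu I$, where $\mu>0$ and $I$ is the mutual information between the profile and her vote. As in HL, off-path profiles are observed without error, so the median voter's preference decides them.

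\paragraph{Equilibrium} A profile $\sigma$ is an equilibrium if each type of each candidate uses only policies that are optimal against his opponent's strategy and the voters' best responses to $\sigma$. We call $\sigma$ \emph{contested} if neither candidate has a strict majority at every on-path profile.

\subsection{Rationally Inattentive Voters}
The solution of the voter's problem is known (Mat\v{e}jka and McKay, 2015; Caplin, Dean and Leahy, 2019).

\begin{lem}\label{lri}
For any distribution $\sigma$ on $A$, an attention strategy is optimal for voter $t$ if and only if it agrees on $\supp\sigma$ with
\begin{equation}\label{logit}
m_t(\ba)=\frac{p_te^{v(\ba,t)/\mu}}{1-p_t+p_te^{v(\ba,t)/\mu}},
\end{equation}
where $p_t$ maximizes $\E\log(1-p+pe^{v(\ba,t)/\mu})$ over $p\in[0,1]$. In that case $p_t=\E m_t(\ba)$.
\end{lem}

The derivative of this concave objective is
\[\Phi(p,t)=\E\,\varphi_p\!\left(\frac{v(\ba,t)}{\mu}\right),\qquad\text{where}\quad\varphi_p(z)=\frac{e^z-1}{1-p+pe^z}.\]
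The maximizer is unique unless $v(\cdot,t)$ vanishes on $\supp\sigma$. That happens for at most one $t$, and there we set $p_t=1/2$. Since $\Phi$ is strictly increasing in $t$, both $p_t$ and $m_t(\ba)$ are nondecreasing in $t$.

Let $\tau(p)$ be the unique real root of $\Phi(p,\cdot)$. For $p\in(0,1)$, we have $p_t>p$ when $t>\tau(p)$ and $p_t<p$ when $t<\tau(p)$. Voters below $\tau(0)$ always choose $\alpha$, and those above $\tau(1)$ always choose $\beta$. Following HL, we say that voter $t$ \emph{pays attention} if $\tau(0)\le t\le\tau(1)$, that is, if
\begin{equation}\label{att}
\E e^{v(\ba,t)/\mu}\ge1\quad\text{and}\quad\E e^{-v(\ba,t)/\mu}\ge1.
\end{equation}
Using (\ref{logit}) at every $\ba\in A$, define
\[S(\ba)=\int m_t(\ba)\,dF(t).\]
On path, this is $\beta$'s vote share. It is continuous in $\sigma$, by the maximum theorem and dominated convergence.

\section{Equilibrium Analysis}\label{seq}
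Two statistics of $\sigma$ drive the analysis:
\[\Delta=\E V(\ba),\qquad s^2=\E[V(\ba)^2].\]
The \emph{favorite} is $\beta$ if $\Delta>0$ and $\alpha$ if $\Delta<0$. We also use
\[b=\E[\partial_tv],\qquad \xi=\frac{\E[V\partial_tv]}{b}+\frac{s^2}{4b}\left(\frac{f'(0)}{f(0)}-\frac{\E[\partial_t^2v]}{b}\right),\]
with derivatives taken at $t=0$. Note that $\kappa\le b\le K$ and that $|\xi|$ is bounded in terms of $K$.

The next assumption is used only in Theorem \ref{t1}(i) and Corollary \ref{cbal}.

\begin{assm}\label{a2}
$A_\alpha=-A_\beta$ and $|A_\beta|\ge2$. Each $u(\cdot,t)$ is concave, and $u(\cdot,0)$ is strictly increasing on $[-1,0]$ and strictly decreasing on $[0,1]$.
\end{assm}

Under Assumption \ref{a2}, write $\ba=(-x,y)$, and let $\ba^*=(-y,x)$ be its mirror image. Candidate $\beta$ is nearer the center when $x>y$. Let $\pi$ be the probability that $x\ne y$, and let $g=\frac12\min_{x>y}[V(\ba)-V(\ba^*)]>0$. The \emph{asymmetry} is the least $\varepsilon\in[0,\infty]$ such that for all $\ba\in A$ and $t\in\Theta$,
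\[|v(\ba,t)+v(\ba^*,-t)|\le\varepsilon,\quad|F(t)+F(-t)-1|\le\varepsilon,\quad\sigma(\ba)\le(1+\varepsilon)\sigma(\ba^*),\]
with $\varepsilon=\infty$ if no finite number works. The electorate is \emph{symmetric} if the first two left-hand sides vanish identically. HL study the case $\varepsilon=0$.

\subsection{An Illustrative Example}
\begin{example}\label{ex}
Let $F$ be uniform, $u(a,t)=-|t-a|$, $A_\alpha=\{-1/2\}$ and $A_\beta=\{1/4,3/4\}$. A voter with $|t|>1/8$ prefers the same candidate at both profiles. No vote changes, therefore, if we take $v=2t+1/4$ at the moderate policy and $v=2t-1/4$ at the extreme one for all $t$, and then Assumption \ref{a1} holds. Candidate $\beta$ has one type. He earns $1$ from winning with the moderate policy, $2$ from winning with the extreme policy, and $0$ from losing. Let $\rho$ be the probability that he is extreme.

In a contested equilibrium $\beta$ must mix. He is then indifferent, so the moderate policy wins and the extreme policy ties. (The payoff ratio was chosen to match the fair coin.) Appendix \ref{pex} shows that the tie occurs if and only if
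\begin{equation}\label{exeq}
\frac1\rho\int_0^\rho\artanh\left((1-2r)\tanh\frac1{4\mu}\right)dr=\frac1{8\mu}.
\end{equation}
This equation has a unique root $\rho(\mu)$, which rises strictly from $0$ to $1/2$ as $\mu$ goes from zero to infinity. Moreover,
\begin{equation}\label{exrate}
\rho(\mu)=\frac12-\frac1{192\mu^2}+O(\mu^{-3}).
\end{equation}
\end{example}

In HL, the attention cost only affects which equilibria attract attention. Here it moves the unique contested equilibrium. Costlier attention makes $\beta$ more extreme, up to the point at which the median voter is indifferent ex ante.

\subsection{Cutoff Representation}
A \emph{winning rule} is a map $w:A\to\{0,1/2,1\}$ giving $\beta$'s probability of winning. For $\theta\in[-\infty,\infty]$, the \emph{cutoff rule} $w_\theta$ equals $1$, $1/2$ or $0$ according as $V(\ba)$ is above, at or below $\theta$. Thus $w_0$ is the Downsian rule, and $\theta$ is a handicap imposed on $\beta$.

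Say that $\sigma$ is \emph{$w$-IC} if each type uses only optimal policies when the winner is chosen by $w$ on $\supp\sigma$ and by $w_0$ elsewhere. Let $\mathcal E(\mu)$ be the set of pairs $(\sigma,w)$ such that $\sigma$ is $w$-IC and $w(\ba)-1/2$ has the sign of $S(\ba)-1/2$ for all $\ba$. These are exactly the equilibria, each listed with its winning rule.

\begin{defn}
$\mathcal E^*$ is the set of pairs $(\sigma,w_\theta)$ such that $\sigma$ is $w_\theta$-IC and one of the following holds: (a) $\Delta=0$; (b) $\Delta>0$ and $\theta=-\infty$; (c) $\Delta<0$ and $\theta=\infty$.
\end{defn}
The set $\mathcal E^*$ depends on the electorate only through $u(\cdot,0)$. It involves neither $\mu$ nor $F$.

To define genericity, consider the following finite family of linear functions of the strategy profile. It contains the probabilities $\sigma_c(a\mid t_c)$. For every winning rule (applied on all of $A$), every type and every two of his policies, it also contains the difference between their expected payoffs. The sign patterns of these functions partition the strategy profiles into finitely many \emph{cells}. The closure of a cell is a polytope, and we call the extreme points of these polytopes \emph{vertices}. Every pure profile is a vertex.

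\begin{defn}
The game is \emph{generic} if $V$ is one-to-one on $A$ and $\Delta\ne0$ at every vertex.
\end{defn}
The vertices depend only on the candidates' primitives. For any such primitives, genericity therefore excludes only finitely many hyperplanes of vectors $(u(a,0))_{a\in A_\alpha\cup A_\beta}$.

\subsection{Analysis}
The first theorem applies to every strategy profile, and hence to every equilibrium.

\begin{thm}\label{t1}
Let Assumption \ref{a1} hold.
\begin{enumerate}[(i)]
\item Under Assumption \ref{a2}, there are $c_0,C_0>0$, depending only on $K$ and $g$, such that for every $\mu>0$, every $\sigma$ and every $\ba=(-x,y)$,
\begin{align*}
\min\{S(\ba),\,1-S(\ba^*)\}&\ge\frac12+\frac{c_0\pi}{1+\mu^2}-C_0\varepsilon&&\text{if }x>y,\\
|S(\ba)-1/2|&\le C_0\varepsilon&&\text{if }x=y.
\end{align*}
So the candidate nearer the center wins on path whenever $C_0\varepsilon(1+\mu^2)<c_0\pi$.

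\item There is $C$, depending only on $K$, with the following property. Take any $\mu\ge C$ and any $\sigma$ with $s>0$, and set
\[\theta=\xi-\frac{6\mu^2\Delta}{s^2}.\]
Then $S(\ba)-1/2$ has the sign of $V(\ba)-\theta$ whenever $|V(\ba)-\theta|>C/\mu$. If $|\Delta|>Cs^2/\mu^2$, then $S(\ba)-1/2$ has the sign of $\Delta$ at every $\ba$.
\end{enumerate}
\end{thm}

At $\varepsilon=0$, part (i) says that the on-path winning rule is $w_0$ for every $\mu$. This is HL's Theorem 1(i), for primitives satisfying Assumption \ref{a1}.

The factor $\mu^2$ has two sources. Only a mass of order $1/\mu$ of voters pays attention, and the realized policies move each of their votes by an amount of order $1/\mu$. An ex ante advantage, by contrast, shifts a mass of order $|\Delta|$ of votes. Part (ii) makes this comparison exact, uniformly in $\sigma$.

\begin{thm}\label{t2}
Let Assumption \ref{a1} hold and let the game be generic. There are $\bar\mu$ and $L$ such that the following holds for all $\mu\ge\bar\mu$. If $(\sigma,w)$ belongs to either of $\mathcal E(\mu)$ and $\mathcal E^*$, then the other set contains a pair $(\sigma',w)$ with the same winning rule, such that
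\begin{enumerate}[(i)]
\item every type uses the same set of policies under $\sigma$ and $\sigma'$;
\item $|\sigma_c(a\mid t_c)-\sigma'_c(a\mid t_c)|\le L/\mu^2$ for all $c$, $a$ and $t_c$.
\end{enumerate}
\end{thm}

Above $\bar\mu$, then, the attainable combinations of policies and winners are exactly independent of the attention cost. They can be computed without solving any voter's problem, as in HL. The Downsian rule is replaced by a cutoff rule, and symmetry by the single equation $\Delta=0$.

For the last result, let $D_c$ be the difference between the largest and the smallest value of $u(a,0)$ over the policies that candidate $c$ uses. In a symmetric profile this is HL's policy differential.

\begin{thm}\label{t3}
Let Assumption \ref{a1} hold, and take any $\sigma$.
\begin{enumerate}[(i)]
\item The interval of voters who pay attention weakly shrinks as $\mu$ grows.
\item At any $\mu>0$, if $\sigma$ is contested and voter $t$ pays attention, then
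\[D_\alpha^2+D_\beta^2\ge4\kappa\mu|t|.\]
\item If $\mu\ge C$, $s>0$ and $\sigma$ is contested, then $-\tau(0)$ and $\tau(1)$ both equal $\frac{s^2}{2b\mu}\left(1+O(1/\mu)\right)$, where the implied constant depends only on $K$.
\end{enumerate}
\end{thm}

Part (i) is HL's observation, whose proof needs no symmetry. They also derive a lower bound on the differential for symmetric profiles. Part (ii) shows that such a bound requires only that the winner be in doubt, and part (iii) identifies the attentive voters to first order.

\subsection{Discussions}
\paragraph{Sharpness} Take a symmetric electorate satisfying Assumption \ref{a2}, and let both candidates mix equally over the same two distances from the center. Now move a small probability to $\beta$'s inner policy. Then $\pi=1/2$, and $\Delta$ is positive and of the same order as $\varepsilon$. By Theorem \ref{t1}(ii), for large $\mu$, candidate $\beta$ wins at every on-path profile once $\varepsilon\mu^2$ exceeds a constant. So the exponent in Theorem \ref{t1}(i) cannot be lowered.

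The rate in Theorem \ref{t2} is also sharp. Example \ref{ex} is generic, and the values of $\rho$ that occur in $\mathcal E^*$ form the set $\{0\}\cup[1/2,1)$. By (\ref{exrate}), the contested equilibrium lies at a distance of exact order $\mu^{-2}$ from this set.

\paragraph{What symmetry does} For nearly symmetric strategies in a symmetric electorate, one equation decides whether HL's rule for unequal platforms holds at all attention costs.

\begin{cor}\label{cbal}
Let Assumptions \ref{a1} and \ref{a2} hold and let the electorate be symmetric. There is $c_1>0$ such that, for any $\sigma$ with $\varepsilon<c_1\pi$, the following are equivalent: (a) for every $\mu>0$, the nearer candidate wins at every on-path profile with $x\ne y$; (b) $\Delta=0$.
\end{cor}

\paragraph{Pure strategies} In a generic game, each of the finitely many pure profiles has $\Delta\ne0$. By Theorem \ref{t1}(ii), none of them is contested when $\mu$ is large. Doubt about the winner then requires mixing, however much private information the candidates have.

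\paragraph{Equilibrium existence} Suppose that the game is generic and that every type weakly prefers winning with his best policy to any defeat. Let each type choose that policy, and then let the underdog tremble slightly onto all of his policies. If the favorite always wins on path, neither candidate gains by deviating. Hence $\mathcal E^*$ is nonempty, and equilibria exist for all $\mu\ge\bar\mu$.

\section{Noisy News}\label{snews}
Suppose, as in Section 4 of HL, that voters attend to a finite-valued report $\omega$ about the policies. Its distribution given $\ba$ may be arbitrary. For reports of positive probability, let $\nu(\omega,t)=\E[v(\ba,t)\mid\omega]$.

\begin{cor}
Under Assumption \ref{a1}, Theorem \ref{t1}(ii) holds with $(\omega,\nu)$ in place of $(\ba,v)$ and with the same constant. For fixed $\sigma$, garbling the report leaves $\Delta$ unchanged and weakly lowers $s^2$.
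\end{cor}
\begin{proof}
The proof of Theorem \ref{t1}(ii) uses only a finite state space and the bounds in Assumption \ref{a1}, which conditional expectations preserve. The second claim follows from iterated expectations and Jensen's inequality.
\end{proof}
Garbled news and costly attention thus work in the same direction. Each lowers the bound $Cs^2/\mu^2$ beyond which an ex ante advantage guarantees victory.

\section{Concluding Remarks}\label{send}
Two cases remain open. We have not determined the winner when the asymmetry is large and the attention cost is moderate. We have also not described the full equilibrium set of nongeneric games. These include games with a symmetric electorate, where Theorem \ref{t1} applies but does not say how an asymmetric profile breaks ties between equidistant candidates.

\appendix
\section{Omitted Proofs}
\subsection{Proof of Theorem \ref{t1}(i)}
We may assume $\varepsilon<\infty$. Symmetrize the data:
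\begin{gather*}
v^\circ(\ba,t)=\tfrac12[v(\ba,t)-v(\ba^*,-t)],\qquad F^\circ(t)=\tfrac12[F(t)+1-F(-t)],\\
\sigma^\circ(\ba)=\tfrac12[\sigma(\ba)+\sigma(\ba^*)].
\end{gather*}
The bounds of Assumption \ref{a1} carry over. The distribution $\sigma^\circ$ gives probability $\pi/2$ to each of the events $x>y$ and $x<y$. It need not be a product, but Lemma \ref{lri} still applies. Let $\Phi^\circ$, $p^\circ_t$, $m^\circ_t$ and $S^\circ$ be the associated objects. The claim follows at once from the next two lemmas.

\begin{lem}\label{lmargin}
$S^\circ(\ba)+S^\circ(\ba^*)=1$ for all $\ba$. If $x>y$, then $S^\circ(\ba)\ge1/2+c_0\pi/(1+\mu^2)$.
\end{lem}
\begin{proof}
By symmetry, $p^\circ_{-t}=1-p^\circ_t$ and $m^\circ_{-t}(\ba)=1-m^\circ_t(\ba^*)$. Hence $p_t^\circ\ge1/2$ for $t\ge0$, and
\begin{equation}\label{pair}
S^\circ(\ba)-\frac12=\int_0^1[m_t^\circ(\ba)-m_t^\circ(\ba^*)]\,dF^\circ(t).
\end{equation}
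This gives the first claim. Now let $x>y$. By concavity, for every $t\in\Theta$,
\[v(\ba,t)-v(\ba^*,t)=[u(y,t)+u(-y,t)]-[u(x,t)+u(-x,t)]\ge0.\]
Averaging over $t$ and $-t$ gives the same inequality for $v^\circ$. The integrand in (\ref{pair}) is therefore nonnegative. It remains to bound it below near $t=0$ when $\pi>0$.

For $0<t\le g/(2K)$, the payoff $v^\circ(\cdot,t)$ is at least $g$ at profiles with $x>y$, is at most $-g/2$ at profiles with $x<y$, and lies in $[0,Kt]$ at the others. Note also that $\varphi_p\le1/p$ and
\[\varphi_p'(z)=\frac{e^z}{(1-p+pe^z)^2}\le\frac1{4p(1-p)},\]
and that $\varphi_p'(z)\le1$ when $p\ge1/2$ and $z\ge0$. Choose $\mu_1\in(0,1/8]$, depending only on $g$, such that $e^{-g/(2\mu)}\le\mu/4$ for all $\mu\le\mu_1$.

\medskip\noindent\textbf{Case 1: $\mu\le\mu_1$.} Let $0<t<\min\{g/(2K),\pi/(8K)\}$. For $z\le-g/(2\mu)$,
\[\varphi_{1-\mu}(z)\le-\frac{1-\mu/4}{\mu+\mu/4}\le-\frac1{2\mu}.\]
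Adding the contributions of the events $x=y$, $x>y$ and $x<y$ gives
\[\Phi^\circ(1-\mu,t)\le\frac{Kt}\mu+\pi-\frac\pi{4\mu}<0.\]
So $p_t^\circ\le1-\mu$, and $m_t^\circ(\ba^*)\le e^{-g/(2\mu)}/\mu\le1/4$. Meanwhile $m_t^\circ(\ba)\ge p_t^\circ\ge1/2$. The integrand in (\ref{pair}) is thus at least $1/4$ on an interval whose mass is at least a constant times $\pi$.

\medskip\noindent\textbf{Case 2: $\mu>\mu_1$.} With $\zeta=e^z+e^{-z}-2\ge z^2$, direct computation gives
\[\varphi_p(z)+\varphi_p(-z)=-\frac{(2p-1)\zeta}{1+p(1-p)\zeta}.\]
Taking $p=3/4$ and pairing mirror-image profiles at $t=0$, we obtain for $t\ge0$
\[\Phi^\circ(3/4,t)\le-\frac\pi4\cdot\frac{g^2}{\mu^2+3g^2/16}+\frac{4Kt}{3\mu}.\]
Because $\mu>\mu_1$, there is $c'>0$, depending only on $K$ and $g$, such that $0<t<c'\pi/\mu$ implies both $t\le g/(2K)$ and $\Phi^\circ(3/4,t)<0$. For such $t$ we have $p_t^\circ\in[1/2,3/4]$ and $|v^\circ|/\mu\le K/\mu_1$. On this range the derivative of (\ref{logit}) with respect to $v^\circ/\mu$ is at least some $c''>0$, again depending only on $K$ and $g$. The integrand in (\ref{pair}) is then at least $c''g/\mu$ on an interval of mass at least $c'\pi/(K\mu)$.
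\end{proof}

\begin{lem}
$|S(\ba)-S^\circ(\ba)|\le C_0\varepsilon$ for all $\ba$ and all $\mu>0$.
\end{lem}
\begin{proof}
Fix $d>(K+1)\varepsilon/\kappa$ and put $\delta=\kappa d-\varepsilon>K\varepsilon$. We first show that
\begin{equation}\label{shift}
m_{t+d}(\ba)\ge m_t^\circ(\ba)\qquad\text{for all }t\in\Theta\text{ and }\ba\in A.
\end{equation}
Write $X=v^\circ(\ba,t)$, so that $|X|\le K$ and $v(\ba,t+d)\ge X+\delta$. The distributions $\sigma$ and $\sigma^\circ$ have the same support, on which $\lambda=\sigma/\sigma^\circ$ lies between $1/(1+\varepsilon)$ and $1+\varepsilon$. On that support,
\begin{equation}\label{sinh}
\lambda\sinh\frac{X+\delta}{2\mu}>\sinh\frac X{2\mu}.
\end{equation}
For $-\delta\le X\le0$ this follows from the signs. Otherwise both arguments have the same sign. Since $\sinh(z)/z$ increases in $|z|$, the larger of the two hyperbolic sines in absolute value exceeds the smaller by a factor of at least $1+\delta/K>1+\varepsilon$. This proves (\ref{sinh}). Multiplying it by $2e^{X/(2\mu)}$ gives
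\begin{equation}\label{sinh2}
\lambda e^{-\delta/(2\mu)}\left(e^{(X+\delta)/\mu}-1\right)>e^{X/\mu}-1.
\end{equation}

Let $q=p_t^\circ$. If $q=0$, then (\ref{shift}) is trivial. Otherwise $\Phi^\circ(q,t)\ge0$. Put $N=1-q+qe^{-\delta/\mu}$ and $p=qe^{-\delta/\mu}/N$, so that
\[1-p+pe^{(X+\delta)/\mu}=\left(1-q+qe^{X/\mu}\right)/N.\]
By (\ref{sinh2}),
\[\Phi(p,t+d)\ge\E\,\varphi_p\!\left(\frac{X+\delta}\mu\right)>Ne^{\delta/(2\mu)}\Phi^\circ(q,t)\ge0.\]
Hence $p_{t+d}\ge p$, and at every $\ba\in A$,
\[m_{t+d}(\ba)\ge\frac{pe^{(X+\delta)/\mu}}{1-p+pe^{(X+\delta)/\mu}}=m_t^\circ(\ba).\]

The function $t\mapsto m_t(\ba)$ is monotone with values in $[0,1]$. So (\ref{shift}) yields
\[S^\circ(\ba)\le\int m_{t+d}(\ba)\,dF^\circ(t)\le S(\ba)+\sup_t|F^\circ(t-d)-F(t)|\le S(\ba)+\varepsilon+Kd.\]
Letting $d\downarrow(K+1)\varepsilon/\kappa$ gives $S^\circ\le S+C_0\varepsilon$. For the reverse inequality, apply this one to the mirrored data $-v(\ba^*,-t)$, $1-F(-t)$ and $\sigma(\ba^*)$. They have the same asymmetry and the same symmetrization, and their vote share at $\ba^*$ is $1-S(\ba)$.
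\end{proof}

\subsection{Proofs of Theorem \ref{t1}(ii) and Corollary \ref{cbal}}
Write $h=1/\mu$. In this subsection, implied constants depend only on $K$. In particular they are uniform in $\sigma$, even when $s$ is small.

\begin{lem}\label{lexp}
There are $C_1\ge1$, $C_2$ and $\mu_0$, depending only on $K$, such that the following hold when $\mu\ge\mu_0$ and $s>0$.
\begin{enumerate}[(i)]
\item If $|\Delta|>C_1hs^2$, then $S(\ba)-1/2$ has the sign of $\Delta$ at every $\ba$.
\item If $|\Delta|\le C_1hs^2$, then for all $p\in[0,1]$ and $\ba\in A$,
\begin{align}
b\tau(p)&=-\Delta+(p-\tfrac12)hs^2+O(h^2s^2),\label{tau}\\
S(\ba)-\frac12&=\frac{f(0)}b\left[\Delta+\frac{h^2s^2}6\left(V(\ba)-\xi\right)\right]+O(h|\Delta|+h^3s^2).\label{share}
\end{align}
Moreover, $S(\ba)>S(\ba')$ whenever $V(\ba)-V(\ba')>C_2h$.
\end{enumerate}
\end{lem}
\begin{proof}
Uniformly in $p\in[0,1]$ and $|z|\le1$, we have $\varphi_p'(z)=1+O(|z|)$ and
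\begin{equation}\label{taylor}
\varphi_p(z)=z+(\tfrac12-p)z^2+(\tfrac16-p+p^2)z^3+O(z^4).
\end{equation}
For small $h$, it follows that $|\mu\Phi(p,0)-\Delta|\le C_1hs^2$ for some $C_1\ge1$, and that $\mu\Phi(p,\cdot)$ has slope at least $\kappa/2$ on $\Theta$.

\medskip\noindent Part (i): If $\Delta>C_1hs^2$, then $\Phi(1,0)>0$. So $\tau(1)<0$ and $S(\ba)\ge1-F(\tau(1))>1/2$. The case of negative $\Delta$ is analogous.

\medskip\noindent Part (ii): We proceed in three steps.

\medskip\noindent\textbf{Step 1: the cutoff types.} Here $|\mu\Phi(p,0)|\le2C_1hs^2$, so $\tau=\tau(p)=O(hs^2)$. Put $e_2=\E[\partial_t^2v]$ and $\gamma=\E[V\partial_tv]$, with derivatives at $t=0$. Since $s\le K$,
\begin{align*}
\E[v(\ba,\tau)]&=\Delta+b\tau+\tfrac12e_2\tau^2+O(h^3s^2),&\E[v(\ba,\tau)^3]&=\E[V^3]+O(hs^2),\\
\E[v(\ba,\tau)^2]&=s^2+2\gamma\tau+O(h^2s^2),&\E[v(\ba,\tau)^4]&=O(s^2).
\end{align*}
The last estimate uses $v^4\le K^2v^2$. Substituting these and (\ref{taylor}) into $\mu\Phi(p,\tau)=0$ gives
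\begin{equation}\label{master}
0=\Delta+b\tau+\tfrac12e_2\tau^2+h(\tfrac12-p)(s^2+2\gamma\tau)+h^2(\tfrac16-p+p^2)\E[V^3]+O(h^3s^2).
\end{equation}
As $|\E[V^3]|\le Ks^2$, this proves (\ref{tau}).

\medskip\noindent\textbf{Step 2: the average vote.} Let $R=h|\Delta|+h^3s^2$. From (\ref{tau}) and $\Delta=O(hs^2)$,
\begin{equation}\label{mom}
\int_0^1(2p-1)\tau\,dp=\frac{hs^2}{6b}+O(h^2s^2),\qquad\int_0^1\tau^2dp=\frac{h^2s^4}{12b^2}+O(R).
\end{equation}
The polynomials $\frac12-p$ and $\frac16-p+p^2$ integrate to zero on $[0,1]$. Integrating (\ref{master}) therefore gives
\[-b\int_0^1\tau\,dp=\Delta+\frac{e_2h^2s^4}{24b^2}-\frac{\gamma h^2s^2}{6b}+O(R).\]
For $p\in(0,1)$, the voters with $p_t>p$ have mass $1-F(\tau(p))$. Expanding $F$ at zero,
\begin{align}
\int p_t\,dF(t)&=\frac12-f(0)\int_0^1\tau\,dp-\frac{f'(0)}2\int_0^1\tau^2dp+O(h^3s^2)\notag\\
&=\frac12+\frac{f(0)}b\left[\Delta-\frac{h^2s^2}6\xi\right]+O(R).\label{avg}
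\end{align}

\medskip\noindent\textbf{Step 3: the response to policies.} Since $p_t(1-p_t)=\int_0^{p_t}(1-2p)\,dp$, Fubini's theorem and (\ref{mom}) give
\begin{equation}\label{omega}
\int p_t(1-p_t)\,dF(t)=\int_0^1(2p-1)F(\tau(p))\,dp=\frac{f(0)hs^2}{6b}+O(h^2s^2).
\end{equation}
By (\ref{logit}),
\[m_t(\ba)=p_t+p_t(1-p_t)\,\varphi_{p_t}(hv(\ba,t)).\]
Any voter with $0<p_t<1$ has $t=O(h)$, so the last factor equals $hV(\ba)+O(h^2)$. Integrating and using (\ref{avg}) and (\ref{omega}) proves (\ref{share}).

By (\ref{omega}), the voters with $0<p_t<1$ have positive mass when $h$ is small. If $V(\ba)-V(\ba')>C_2h$ with $C_2$ large enough, all of them have $v(\ba,t)>v(\ba',t)$, and hence $m_t(\ba)>m_t(\ba')$. All other voters act alike at the two profiles. Thus $S(\ba)>S(\ba')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(ii)]
Put $Y=V(\ba)-\theta$ and $Z=6\Delta/(h^2s^2)$. Then $Y-Z=V(\ba)-\xi=O(1)$. In case (i) of Lemma \ref{lexp} we have $|Z|>6\mu$. So for large $\mu$, $Y$ has the sign of $\Delta$, as does $S(\ba)-1/2$. In case (ii), equation (\ref{share}) reads
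\[S(\ba)-\frac12=\frac{f(0)h^2s^2}{6b}\left[Y+O\left(h(1+|Y|)\right)\right].\]
For $C$ large enough, the bracket has the sign of $Y$ whenever $\mu\ge C$ and $|Y|>Ch$. Finally, enlarge $C$ so that $C\ge\mu_0$ and $6C\ge|V(\ba)-\xi|+1$ always. Then $|\Delta|>Ch^2s^2$ implies that $Y$ has the sign of $\Delta$ and that $|Y|>1\ge Ch$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cbal}]
Since $\varepsilon<c_1\pi$, each candidate is the nearer one with positive probability, and $s>0$. If $\Delta\ne0$, the favorite wins everywhere on path for large $\mu$, so (a) fails.

Suppose $\Delta=0$. In a symmetric electorate $f'(0)=0$. Also, at $t=0$, the functions $V\partial_tv$ and $\partial_t^2v$ change sign under $\ba\mapsto\ba^*$, so they have mean zero under $\sigma^\circ$. As $|\sigma-\sigma^\circ|\le\varepsilon\sigma^\circ$, we get $\theta=\xi=O(\varepsilon)$. Thus $|\theta|\le g/2$ if $c_1$ is small. Since $V(\ba)=-V(\ba^*)\ge g$ when $x>y$, Theorem \ref{t1}(ii) gives (a) for $\mu>\mu_2=\max\{C,2C/g\}$. Theorem \ref{t1}(i) gives it for $\mu\le\mu_2$, provided $c_1\le c_0/[C_0(1+\mu_2^2)]$.
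\end{proof}

\subsection{Proof of Theorem \ref{t2}}
Let $\eta>0$ be the least value of $|\Delta|$ at a vertex. Profiles in which all types of each candidate choose one common policy are vertices. Hence $|V|\ge\eta$ on $A$, and $\eta\le s\le K$ for every $\sigma$. Put $\delta=CK^2/\mu^2$. Since $V$ is one-to-one, Theorem \ref{t1}(ii) and Lemma \ref{lexp} provide $\bar\mu$ such that for all $\mu\ge\bar\mu$ we have $2\delta\le\eta/2$ and:
\begin{enumerate}
\item[(P1)] if $|\Delta|>\delta$, then $S-1/2$ has the sign of $\Delta$ on all of $A$;
\item[(P2)] if $|\Delta|\le2\delta$, then $S(\ba)>S(\ba')$ whenever $V(\ba)>V(\ba')$.
\end{enumerate}

\noindent\textbf{Step 1: moving within a cell.} The policies used by each type are constant on a cell. For a given $w$, so is the rule that equals $w$ on path and $w_0$ off path. This is itself a winning rule, so the signs of the payoff differences under it are constant too. Whether $\sigma$ is $w$-IC thus depends only on its cell.

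Let $|\Delta(\sigma)|\le\delta$. The function $\Delta=\E u(a_\beta,0)-\E u(a_\alpha,0)$ is linear in the strategy profile, and $\sigma$ is a convex combination of the vertices of its cell. So there are such vertices $z^+$ and $z^-$ with $\Delta(z^+)\ge\eta$ and $\Delta(z^-)\le-\eta$. For $r\in[-2\delta,2\delta]$, let $\sigma^r$ be the point with $\Delta=r$ on the broken line from $z^-$ through $\sigma$ to $z^+$.

The path $r\mapsto\sigma^r$ is continuous. Each $\sigma^r$ puts positive weight on $\sigma$ and the rest on a point of the closure of the cell, so it lies in the cell. Since $|\Delta(z^\pm)-\Delta(\sigma)|\ge\eta/2$, each probability in $\sigma^r$ differs from its counterpart in $\sigma$ by at most $6\delta/\eta$. Set $L=6CK^2/\eta$.

\medskip\noindent\textbf{Step 2: from $\mathcal E(\mu)$ to $\mathcal E^*$.} Let $(\sigma,w)\in\mathcal E(\mu)$. If $|\Delta|>\delta$, then (P1) shows that $(\sigma,w)\in\mathcal E^*$. Otherwise (P2) shows that $w$ is a cutoff rule, and then $(\sigma^0,w)\in\mathcal E^*$.

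\medskip\noindent\textbf{Step 3: from $\mathcal E^*$ to $\mathcal E(\mu)$.} Let $(\sigma,w_\theta)\in\mathcal E^*$. If $|\Delta|>\delta$, then (P1) shows that $(\sigma,w_\theta)\in\mathcal E(\mu)$. Otherwise consider the path $\sigma^r$. Along it, each $S(\ba)$ is continuous in $r$. By (P1), it is below $1/2$ at $r=-2\delta$ and above $1/2$ at $r=2\delta$. Choose $r$ as follows, using the intermediate value theorem in the last two cases.
\begin{itemize}
\item If $\theta<\min V$, take $r=2\delta$. If $\theta>\max V$, take $r=-2\delta$.
\item If $\theta=V(\ba)$ for some $\ba$, take $r$ with $S(\ba)=1/2$.
\item If $\theta$ lies strictly between consecutive values $V(\ba')<V(\ba)$, take $r$ with $S(\ba')+S(\ba)=1$.
\end{itemize}
In each case, (P1) or (P2) shows that $S-1/2$ has the sign of $V-\theta$ on all of $A$. As $\sigma^r$ is $w_\theta$-IC, we conclude that $(\sigma^r,w_\theta)\in\mathcal E(\mu)$. \qed

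\subsection{Proof of Theorem \ref{t3}}
Part (i): By the power mean inequality, $(\E e^{\pm v(\ba,t)/\mu})^\mu$ is nonincreasing in $\mu$. Now apply (\ref{att}).

\medskip\noindent Part (ii): If $\tau(0)>0$ or $\tau(1)<0$, one candidate has a strict majority at every profile. So in a contested profile the median voter pays attention, and $\E e^{\pm V/\mu}\ge1$. If voter $t<0$ pays attention, then $v(\ba,t)\le V(\ba)-\kappa|t|$ gives $\E e^{V/\mu}\ge e^{\kappa|t|/\mu}$. If $t>0$, the same bound holds for $\E e^{-V/\mu}$.

Hoeffding's (1963) lemma states that $\E e^{X-\E X}\le e^{D^2/8}$ whenever $X$ takes values in an interval of length $D$. The two candidates' policies are independent, so
\[e^{\kappa|t|/\mu}\le\E e^{V/\mu}\cdot\E e^{-V/\mu}\le\exp\left(\frac{D_\alpha^2+D_\beta^2}{4\mu^2}\right).\]

\noindent Part (iii): By Theorem \ref{t1}(ii), a contested profile has $|\Delta|\le Ch^2s^2\le C_1hs^2$. Apply (\ref{tau}) at $p=0$ and $p=1$. \qed

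\subsection{Details of Example \ref{ex}}\label{pex}
Fix $\rho\in(0,1)$, and put $\ell=1/(4\mu)$ and $k=e^{2\ell}$. Consider a voter who supports $\beta$ with probability $q\in(0,1)$ at the extreme policy. By (\ref{logit}), she does so with probability $q'=kq/(1+(k-1)q)>q$ at the moderate one. Her average probability is $p=(1-\rho)q'+\rho q$, and her type solves $q/(1-q)=e^{(2t-1/4)/\mu}p/(1-p)$. Thus
\[t(q)=\frac18-\frac\mu2\log\frac{k-\rho(k-1)(1-q)}{1+\rho(k-1)q}.\]
Conversely, this type has $\Phi(p,t(q))=0$, so she behaves as described. The function $t(q)$ is strictly increasing, with values in $(-1/8,1/8)$.

The extreme policy therefore receives the share $\frac12-\frac12\int_0^1t(q)\,dq$, and the moderate policy receives strictly more. In the integral of the logarithm of the numerator, replace $q$ by $1-q$, and then put $r=\rho q$. Since
\[\log\frac{k-r(k-1)}{1+r(k-1)}=2\artanh((1-2r)\tanh\ell),\]
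the share is $1/2$ exactly when (\ref{exeq}) holds.

Let $H(\rho,\ell)$ be the left-hand side of (\ref{exeq}) divided by $\ell$, so that the equation reads $H=1/2$. For $j\in(0,1)$, the function $\ell\mapsto\artanh(j\tanh\ell)$ vanishes at zero and has the strictly decreasing derivative $j/(1+(1-j^2)\sinh^2\ell)$. Its ratio to $\ell$ thus falls strictly from $j$ to $0$ as $\ell$ goes from zero to infinity.

Now $H$ is strictly decreasing in $\rho$, with $H(0^+,\ell)=1$ and $H(1/2,\ell)<1/2$. So there is a unique root, and it lies in $(0,1/2)$. For fixed $\rho\le1/2$, $H$ falls strictly from $1-\rho$ to $0$ as $\ell$ grows. Hence the root rises strictly from $0$ to $1/2$ with $\mu$.

Finally, $s^2=1/16$ and $\xi=\Delta=(1-2\rho)/4$. By Theorem \ref{t1}(ii), the tie requires $\theta=-1/4+O(1/\mu)$. This gives (\ref{exrate}). \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
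\item Caplin, A., M. Dean and J. Leahy (2019). Rational inattention, optimal consideration sets, and stochastic choice. \emph{Review of Economic Studies} 86, 1061--1094.
\item Devdariani, S. and A. V. Hirsch (2022). Voter attention and electoral accountability. Working paper.
\item Downs, A. (1957). \emph{An Economic Theory of Democracy}. Harper.
\item Fabbri, F. (2025). Attention holdup. Working paper.
\item Heese, C. (2020). Voter attention and distributive politics. CRC TR 224 Discussion Paper 209.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Hu, L. and A. Li (2019). The politics of attention. arXiv:1810.11449, draft of January 2019.
\item Hu, L., A. Li and I. Segal (2023). The politics of personalized news aggregation. \emph{Journal of Political Economy Microeconomics} 1. arXiv:1910.11405.
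\item Li, A. and L. Hu (2023). Electoral accountability and selection with personalized information aggregation. \emph{Games and Economic Behavior} 140. arXiv:2009.03761.
\item Martinelli, C. (2006). Would rational voters acquire costly information? \emph{Journal of Economic Theory} 129, 225--251.
\item Mat\v{e}jka, F. and A. McKay (2015). Rational inattention to discrete choices: A new foundation for the multinomial logit model. \emph{American Economic Review} 105, 272--298.
\item Mat\v{e}jka, F. and G. Tabellini (2021). Electoral competition with rationally inattentive voters. \emph{Journal of the European Economic Association} 19, 1899--1935.
\item Ravid, D. (2020). Ultimatum bargaining with rational inattention. \emph{American Economic Review} 110, 2948--2963.
\item Sims, C. A. (2003). Implications of rational inattention. \emph{Journal of Monetary Economics} 50, 665--690.
\item Vaeth, M. (2026). Imprecision attenuates updating. arXiv:2504.02238.
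\end{list}
\end{document}
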